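# Monte Carlo Error of Random Scan Gibbs Samplers for Hierarchical Models with Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric ergodicity justifies Monte Carlo standard errors when the data are fixed and the run length $n$ tends to infinity. We ask what happens when the number of groups $K$ also grows. We treat posterior means of smooth functions of the hyperparameters in regular two-level models, assuming iid groups, a warm start and $\log n=o(K)$. Suppose an autocovariance sum for a single group is integrable over the data, locally uniformly in the hyperparameters. We then prove a central limit theorem with an explicit variance, and consistency of batch means, however slowly $n$ grows. No uniform spectral gap is needed.

For the one-way model with Student errors and Student random effects, with degrees of freedom $\nu\le\nu'$ in either order, the condition is exactly $E(1+|Y|)^{2\nu-\nu'}<\infty$. When it fails, the stationary effective sample size for the random effects precision is $o(n)$. It fails for data generated by the model itself when $\nu=\nu'$. In that case, with batch length $\sqrt n$ and $n\le K$, the nominal 95% interval for the posterior mean of that precision has limiting coverage of about 83.4%. This includes samplers that are geometrically ergodic for every $K$.

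## 1 Introduction

Consider observations $Y_1,\dots,Y_K$ modelled by

$$
\begin{aligned}
Y_i\mid\theta_i,\gamma_i&\overset{ind}{\sim}\mathrm N(\theta_i,\gamma_i^{-1}), &
\theta_i\mid\mu,\lambda_\theta,\lambda_i&\overset{ind}{\sim}\mathrm N(\mu,\lambda_\theta^{-1}\lambda_i^{-1}),\\
\mu&\sim \mathrm N(m_0,s_0^{-1}), & \lambda_\theta&\sim\mathrm{Gamma}(a_1,b_1),\\
\lambda_i&\overset{iid}{\sim}\mathrm{Gamma}(a_2,b_2), & \gamma_i&\overset{iid}{\sim}\mathrm{Gamma}(a_3,b_3).
\end{aligned}\tag{1}
$$

The random effects and the errors are Student with $2a_2$ and $2a_3$ degrees of freedom. The random scan Gibbs sampler (RSGS) picks one of the blocks $(\theta,\mu)$, $\lambda_\theta$, $\lambda$, $\gamma$ with positive probabilities $r_1,\dots,r_4$ and redraws it from its full conditional. Johnson and Jones (2015) proved that this chain is geometrically ergodic when $2a_1+K>2$ and $a_3>1$.

Their purpose was to make the output as trustworthy as a random sample. Let $\mu_g$ be the posterior mean of a function $g$, and let $\mu_n$ be the average of $g$ over $n$ iterations. Divide the run into batches of length $m$, with averages $\mu^{(l)}$. The batch means estimator and the associated interval are

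$$
\hat\delta^2=\frac{m}{n/m-1}\sum_{l=1}^{n/m}(\mu^{(l)}-\mu_n)^2,
\qquad \mu_n\pm z_*\,\hat\delta/\sqrt n, \tag{2}
$$

where $z_*$ is a normal quantile. For fixed data, geometric ergodicity with moment and batch length conditions makes this interval asymptotically valid. A customary choice is $m=\sqrt n$ (Jones et al., 2006).

This guarantee does not say how large $n$ must be relative to $K$. Our goal is to decide when (2) can be trusted without any lower bound on $n$ in terms of $K$.

For general two-level models we answer this in terms of the sampler for a single group, and we obtain the limiting Monte Carlo variance exactly (Theorem 1). For (1), let $\nu\le\nu'$ be the two degrees of freedom and take $g=\lambda_\theta$. Under the conditions of section 2, Theorems 2 and 3 identify three regimes.

- If $E(1+|Y|)^{2\nu-\nu'}<\infty$, the interval is valid and the effective sample size is of order $n$. No moment of the data is needed when $\nu'\ge2\nu$.
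- If the data come from the model and $\nu=\nu'$, the effective sample size is of order $n/\log(n\wedge K)$. The interval undercovers by an amount that we compute.
- If the data have tail index $\zeta<2\nu-\nu'$ and $n=o(K^{\nu/\zeta})$, the effective sample size is a fractional power of $n$. Every batch means estimator with a growing number of batches then captures a vanishing fraction of the variance.

Earlier work has mostly concerned convergence to stationarity. For fixed data, de la Cruz and Humeniy (2026) establish geometric ergodicity in mixed models with heavy tails at both levels, and Chlebicka et al. (2023) transfer spectral gaps between scans. For growing $K$, the closest results are those of Ascolani and Zanella (2024) and Ascolani et al. (2024), who prove dimension-free mixing from warm starts. The first paper updates all group-level variables jointly. The second allows other updates, under a conductance bound that is uniform over groups. See also Kamatani (2014) and Davis and Hobert (2020). These results do not give the asymptotic variance or the coverage of (2).

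Pengel et al. (2024) do study output analysis in growing dimension. Their run length requirements depend on the dimension and on drift and minorization constants. Our variance formula extends the link between Gibbs sampling and missing information described by Sahu and Roberts (1999).

Section 2 contains the models, the theorems and their proofs, and section 3 discusses them. Supporting lemmas are proved in three appendices.

## 2 Three Models and Random Scan Gibbs Samplers

### 2.1 A general two-level model

Let $\psi\in\mathbb R^p$ have a proper prior density $w$. Given $\psi$, the model takes the pairs $(Y_i,Z_i)$ to be iid with density $q_\psi(y,z)$. The vector $z$ has finitely many coordinates and a product reference measure. Write $\pi$ for the posterior and

$$
\ell(\psi,y)=\log\int q_\psi(y,z)\,dz,\qquad s=\nabla_\psi\log q_\psi(y,z).
$$

Partition the coordinates of $\psi$ into $A_1,\dots,A_d$ and those of $z$ into $B_1,\dots,B_d$, allowing empty sets. The update $P_k$ jointly redraws $\psi_{A_k}$ and the coordinates $B_k$ of every $z_i$. The RSGS has kernel $\sum_k r_kP_k$, with fixed $r_k>0$.

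The **one-group sampler** holds $(\psi,y)$ fixed and targets $\rho_{\psi,y}(dz)\propto q_\psi(y,z)\,dz$. Its kernel is $T=\sum_k r_kT_k$, where $T_k$ is conditional expectation given $z_{-B_k}$. We write $\langle\cdot,\cdot\rangle_y$ and $\|\cdot\|_y$ for the inner product and norm of $L^2(\rho_{\psi,y})$, suppressing $\psi$. Its Dirichlet form is

$$
D_y(\chi)=\sum_k r_k\|(1-T_k)\chi\|_y^2 .
$$

For $j\in A_k$ set $\varphi_j=T_ks_j-\partial_j\ell$, which has mean zero under $\rho_{\psi,y}$. For $\alpha\in\mathbb R^p$ define the autocovariance sum

$$
\Gamma(\alpha,\psi,y)=\sum_{t\ge0}\langle\alpha\cdot\varphi,\,T^t(\alpha\cdot\varphi)\rangle_y .
$$

The actual data are iid from a law $P_0$, with expectation $E_0$. This law need not belong to the model. We assume the following for a compact box $U$ with a point $\psi^*$ in its interior.

**(A1)** The functions $\log w$ and $\ell(\cdot,y)$ are $C^2$ on $U$, and $E_0\sup_U|\nabla^2\ell|<\infty$. Also $E_0\nabla\ell(\psi^*,Y)=0$, the matrix $-E_0\nabla^2\ell(\psi,Y)$ is positive definite on $U$, and almost surely
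$$\limsup_{K}\ \sup_{\psi\notin U}K^{-1}\sum_i\{\ell(\psi,Y_i)-\ell(\psi^*,Y_i)\}<0 .$$

**(A2)** The density $q_\psi$ is positive and $C^1$ in $\psi\in U$. For each $y$, $\int\sup_U(q_\psi+|\nabla q_\psi|)\,dz<\infty$. Moreover $E_0\sup_U\rho_{\psi,Y}(|s|^4)<\infty$.

**(A3)** For each $y$, the spectral gap of $T$ is at least some $\operatorname{gap}(y)>0$ throughout $U$.

The dependence of $\operatorname{gap}(y)$ on $y$ is unrestricted. By (A3), the function $\chi_\alpha=(1-T)^{-1}(\alpha\cdot\varphi)$ exists and $\Gamma=D_y(\chi_\alpha)$.

Let $g(\psi)$ be $C^1$ on $U$, with $\int g^2w<\infty$ and $\nabla g(\psi^*)\ne0$. From now on put

$$
H=-E_0\nabla^2\ell(\psi^*,Y),\qquad \alpha=H^{-1}\nabla g(\psi^*),
$$

and let $\alpha^k$ be $\alpha$ with the coordinates outside $A_k$ set to zero.

All limits are as $K\to\infty$, and statements about the chain are conditional on the data. Sequences $(n,m)$ are **admissible** if $m\to\infty$, the integer $n/m\to\infty$, and $\log n=o(K)$. A start is **warm** if its density relative to $\pi$ is bounded uniformly in $K$. Variances and expectations of estimators refer to the stationary chain. The effective sample size is $\operatorname{Var}_\pi(g)/\operatorname{Var}(\mu_n)$, and appendix B shows that $K\operatorname{Var}_\pi(g)\to\alpha^TH\alpha$.

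**Theorem 1.** *Assume (A1)–(A3). The following hold for almost every data sequence.*

*(a) Suppose that, for each coordinate vector $e_j$,*
$$E_0\sup_{\psi\in U}\Gamma(e_j,\psi,Y)<\infty. \tag{3}$$
*Then for all admissible sequences and warm starts,*
$$\sqrt{Kn}\,(\mu_n-\mu_g)\xrightarrow{d}\mathrm N(0,\sigma^2),\qquad K\hat\delta^2\xrightarrow{p}\sigma^2 ,$$
*and $Kn\operatorname{Var}(\mu_n)\to\sigma^2$. Here, with one-group quantities evaluated at $\psi^*$,*
$$
\sigma^2=2E_0\Gamma(\alpha,\psi^*,Y)+2\sum_k\frac{(\alpha^k)^TH\alpha^k+E_0\|\alpha^k\cdot\varphi\|_Y^2}{r_k}-\alpha^TH\alpha>0. \tag{4}
$$
*In particular, (2) has asymptotically nominal coverage.*

*(b) If $E_0\Gamma(\alpha,\psi^*,Y)=\infty$, then $Kn\operatorname{Var}(\mu_n)\to\infty$ whenever $n\to\infty$ and $\log n=o(K)$. For some admissible sequences, $E\hat\delta^2/\{n\operatorname{Var}(\mu_n)\}\to0$.*

*Proof.* By appendix B we may restrict $\pi$ to $\{\psi\in U\}$, and we do so in all proofs. Let $\hat\psi$ be the marginal posterior mode and let $(X_t)$ be the chain. Put

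$$
u=\sqrt K(\psi-\hat\psi),\quad G=\sqrt K(g-\pi g),\quad Q_k=1-P_k,\quad S_N(F)=\sum_{t=0}^{N-1}F(X_t).
$$

Unsubscripted norms, and $o(1)$ terms for functions, refer to $L^2$ under $\pi$ or the stationary chain. For a one-group function $F(z;\psi,y)$ write

$$
[F]=K^{-1/2}\sum_i\{F(z_i;\psi,y_i)-\rho_{\psi,y_i}(F)\}.
$$

Lemma 4 gives a vector field $v(\psi)$ with $\|v-\alpha\|\to0$ and an exact decomposition

$$
G=\sum_kG_k+[v\cdot\varphi],\qquad P_kG_k=0,\qquad G_k=(H\alpha^k)\cdot u-[\alpha^k\cdot\varphi]+o(1). \tag{5}
$$

(a) We verify the hypotheses of Lemma 2 for an arbitrary $N\to\infty$. The functions $\tilde h_k=G_k+r_k[(1-T_k)\chi_v]$ sum to $G$ and satisfy $P_k\tilde h_k=0$. By (3) and (5),

$$
\tilde h_k=(H\alpha^k)\cdot u+[r_k(1-T_k)\chi_\alpha-\alpha^k\cdot\varphi]+o(1).
$$

The two terms in the bracket are orthogonal, since $T_k$ fixes $\alpha^k\cdot\varphi$. Lemma 3(a) therefore gives

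$$2\sum_k\|\tilde h_k\|^2/r_k-\|G\|^2\to\sigma^2. \tag{6}$$

By Cauchy–Schwarz, $\sigma^2\ge\alpha^TH\alpha>0$.

Fix $\varepsilon>0$, and let $T_k^*$ be $T_k$ at $\psi^*$. By truncation, choose bounded functions $\chi^\circ(z,y)$ and $\varphi_k^\circ(z_{-B_k},y)$ such that, at $\psi^*$,

$$
E_0D_Y(\chi_\alpha-\chi^\circ)\le\varepsilon^2,\qquad E_0\|\alpha^k\cdot\varphi-\varphi_k^\circ\|_Y^2\le\varepsilon^2 .
$$

We may take them to vanish whenever $\operatorname{gap}(y)<\varepsilon'$, for a small $\varepsilon'>0$. Set

$$
F_k=T_k^*\chi^\circ+\varphi_k^\circ/r_k,\qquad h_k^\circ=(H\alpha^k)\cdot u+r_k[\chi^\circ-F_k],\qquad h_k=Q_kh_k^\circ .
$$

By Lemma 3(a), $\limsup\|h_k^\circ-\tilde h_k\|\le C\varepsilon$. Applying $Q_k$ gives the same bound for $h_k-\tilde h_k$. Hence, by Lemma 1,

$$\limsup N^{-1}\Big\|S_N\Big(G-\sum_k h_k\Big)\Big\|^2\le C\varepsilon^2 .$$

With $M$ as in Lemma 3(b), define a vector $c$ by $c_j=(H\alpha^k)_j/r_k+M(F_k)_j$ for $j\in A_k$. Put $f=c\cdot u+[\chi^\circ]$, which has bounded variance. Up to a constant and $o(1)$,

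$$
f-h_k^\circ/r_k=\{c-H\alpha^k/r_k-M(F_k)\}\cdot u+K^{-1/2}\sum_iF_k(z_i,y_i).
$$

The right side involves no variable of block $k$. Thus $\|h_k-r_kQ_kf\|\to0$, which completes condition (i) of Lemma 2. Condition (ii) holds because $h_k^\circ$, and hence $h_k$, has bounded fourth moments.

In condition (iii), replace each $h_k$ by $h_k^\circ$, at an $L^1$ cost of $O(\varepsilon)$. The resulting function is bounded in $L^2$ and involves only $\psi$ and groups with $\operatorname{gap}(y_i)\ge\varepsilon'$. By Lemma 5(c), its time average approaches its mean. By (6), that mean is $\sigma^2+O(\varepsilon)+o(1)$. Lemma 2, used with $N=n$ and $N=m$, now proves (a).

(b) Let $\chi(z,y)$ be bounded, with $E_0D_Y(\chi)=1$ at $\psi^*$. Put $f=K^{-1/2}\sum_i\chi(z_i,y_i)$. By Lemma 3, $\operatorname{Var}f$ is bounded and

$$
\operatorname{Cov}(G,f)\to\alpha\cdot M(\chi)=E_0\langle\alpha\cdot\varphi,\chi\rangle_Y+\sum_kE_0\langle\alpha^k\cdot s,(1-T_k^*)\chi\rangle_Y .
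$$

The last sum is bounded by a constant independent of $\chi$. So is $\limsup\|Q_kf\|^2$, by Lemma 3 and the inequality

$$\|Q_kf\|^2\le\operatorname{Var}\Big\{K^{-1/2}\sum_i(1-T_k^*)\chi(z_i,y_i)\Big\}.$$

Normalized truncations of $\chi_\alpha$ make $E_0\langle\alpha\cdot\varphi,\chi\rangle_Y$ arbitrarily large. The lower bound in Lemma 1 then gives $\|S_n(G)\|^2/n\to\infty$.

Finally, $KE\hat\delta^2=O(m)$ always. For the last assertion, let $n$ run slowly through the factorials and let $m\to\infty$ slowly enough. □

### 2.2 Student errors and Student random effects

In model (1) take $\psi=(\mu,\lambda_\theta)$ and $z_i=(\theta_i,\lambda_i,\gamma_i)$, with the four blocks of section 1. Put

$$
\nu=\min(2a_2,2a_3),\qquad \nu'=\max(2a_2,2a_3),\qquad \eta=2\nu-\nu' .
$$

Appendix C shows that (A2) and (A3) always hold. It also verifies (A1) for data generated at any fixed $\psi^*$. The same is true after a sufficiently small contamination by any law with a finite logarithmic moment. The condition $\alpha_2\neq0$ below always holds for $g=\lambda_\theta$, since then $\alpha_2=(H^{-1})_{22}$.

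**Theorem 2.** *Assume (A1) in model (1).*

*(a) If $E_0(1+|Y|)^\eta<\infty$, then (3) and the conclusions of Theorem 1(a) hold. This moment condition is automatic if $\nu'\ge2\nu$. For data from the model it is equivalent to $a_2\ne a_3$.*

*(b) If $E_0(1+|Y|)^\eta=\infty$, then (3) fails, and the conclusions of Theorem 1(b) hold whenever $\alpha_2\ne0$.*

*(c) Suppose $\alpha_2\ne0$ and $P_0(|Y|>t)\asymp t^{-\zeta}$ with $0<\zeta<\eta$. Put $\beta=(\eta-\zeta)/\nu$. For admissible sequences with $n=o(K^{\nu/\zeta})$, in $P_0$-probability,*
$$
Kn\operatorname{Var}(\mu_n)\asymp n^\beta,\qquad \frac{E\hat\delta^2}{n\operatorname{Var}(\mu_n)}=O\{(m/n)^\beta\}.
$$

*Proof.* By (15), $\sup_U\Gamma(e_j,\psi,y)\le C\{1+(1+|y|)^\eta\}$. By (16), $\Gamma(\alpha,\psi^*,y)\asymp|y|^\eta$ for large $|y|$ when $\eta>0$ and $\alpha_2\ne0$. Data from the model have tail index $\nu$, and $\eta<\nu$ exactly when $\nu<\nu'$. This proves (a) and (b).

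For (c), Lemma 5(b), (15) and Markov's inequality give $\|S_N(G)\|^2/N=O_P(N^\beta)$. Taking $N=n$ and $N=m$ bounds $Kn\operatorname{Var}(\mu_n)$ and $KE\hat\delta^2$.

For the lower bound, put $t=n^{1/\nu}$ and $I=\{i:t\le|y_i|\le C_1t\}$. If $C_1$ is large, then $|I|/K\asymp t^{-\zeta}$ with probability tending to one. Take $f=K^{-1/2}\sum_{i\in I}1\{\gamma_i>\lambda_i\}$. Lemma 6 and (10) give

$$
\sum_kr_k\|Q_kf\|^2\le Ct^{-\zeta-\nu'},\qquad \operatorname{Var}f\le Ct^{\nu-\zeta-\nu'} .
$$

Now use (5). Each $G_k$ has covariance $O(t^{-(\zeta+\nu')/2})$ with $f$, because $P_kG_k=0$. By (13) and $\|v-\alpha\|\to0$, the covariance of $[v\cdot\varphi]$ with $f$ has absolute value of order $t^{\nu-\zeta-\nu'}$. This term dominates because $\zeta<\eta$. Lemma 1 then bounds $\|S_n(G)\|^2/n$ below by a positive multiple of $t^{\eta-\zeta}=n^\beta$. □

Equal degrees of freedom put data from the model exactly on the boundary of the moment condition.

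**Theorem 3.** *In model (1), assume (A1), $a_2=a_3$, $\alpha_2\ne0$, and $P_0(|Y|>t)\sim c_0t^{-\nu}$ with $c_0>0$. There is $\sigma_0^2\in(0,\infty)$ such that, for all admissible sequences and warm starts, in $P_0$-probability,*
$$
\sqrt{\frac{Kn}{\log(n\wedge K)}}\,(\mu_n-\mu_g)\xrightarrow{d}\mathrm N(0,\sigma_0^2),\qquad \frac{K\hat\delta^2}{\log(m\wedge K)}\xrightarrow{p}\sigma_0^2 ,
$$
*and $Kn\operatorname{Var}(\mu_n)\sim\sigma_0^2\log(n\wedge K)$. With $\Phi$ the standard normal distribution function, the coverage of (2) is therefore*
$$
2\Phi\left(z_*\sqrt{\frac{\log(m\wedge K)}{\log(n\wedge K)}}\right)-1+o_P(1). \tag{7}
$$

For example, take four degrees of freedom at both levels, data from the model, and $g=\lambda_\theta$. The sampler is geometrically ergodic for every $K\ge2$. Yet with $m=\sqrt n$ and $n\le K$, the nominal 95% interval has limiting coverage $2\Phi(1.96/\sqrt2)-1\approx0.834$.

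*Proof.* Let $N$ be $n$ or $m$. Put $L=\log(N\wedge K)$ and $\tau_i=|y_i|^\nu$. Since $P_0(\tau_i>t)\sim c_0/t$,

$$
\begin{gathered}
\frac1K\sum_{\tau_i\le N}\tau_i=(c_0+o_P(1))L,\qquad \frac NK\#\{i:\tau_i>N\}=O_P(1),\\
\frac1K\sum_{\tau_i\le N}\tau_i^2=O_P(N),\qquad \frac1{K^2}\sum_{\tau_i\le N}\tau_i^3=O_P(N).
\end{gathered}\tag{8}
$$

For the first relation, truncation at $N\wedge K$ gives mean $\sim c_0L$ and bounded variance, while terms exceeding $K$ contribute $O_P(1)$. The next two follow from Markov's inequality. The last follows from the third and $\max_i\tau_i=O_P(K)$. By passing to subsequences, we may treat convergence in $P_0$-probability as almost sure.

Fix $\varepsilon>0$, and take $R$, $y_\varepsilon$, $U_\varepsilon$, $\chi_y$ and $\chi_{y,k}$ from Lemma 7. For $\psi\in U_\varepsilon$ and $|y|\ge y_\varepsilon$, expanding the quadratic form $D_y$ gives

$$
D_y(\chi_\alpha-\chi_y)\le4\varepsilon|y|^\nu,\qquad (R-3\varepsilon)|y|^\nu\le D_y(\chi_y)\le(R+\varepsilon)|y|^\nu . \tag{9}
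$$

The set $U\setminus U_\varepsilon$ has exponentially small posterior probability. The quantities estimated using Lemma 7 are polynomially bounded in $K$, so this set contributes $o(1)$.

Let $I=\{i:|y_i|\ge y_\varepsilon,\ \tau_i\le N\}$, and let $[\cdot]_I$ denote the sum restricted to $I$. Define

$$
f=K^{-1/2}\sum_{i\in I}\chi_{y_i}(z_i),\qquad h_k=r_k[(1-T_k)\chi_y]_I,\qquad F=\sum_kh_k .
$$

We apply Lemma 2 after dividing $G$, $f$ and $h_k$ by $\sqrt L$.

*Condition (i).* By (15), $\|\varphi_j\|_{(N),y_i}^2\le C(1+\tau_i\wedge N)$. Thus (5), (8) and Lemmas 1 and 5(a) give

$$\|S_N(G-[\alpha\cdot\varphi]_I)\|^2=o(NL).$$

Also $[\alpha\cdot\varphi]_I-F=\sum_kr_k[(1-T_k)(\chi_\alpha-\chi_y)]_I$. By (9) and Lemma 1,

$$\|S_N(G-F)\|^2\le(C\varepsilon+o(1))NL,\qquad \|F\|^2\le(C\varepsilon+o(1))L .$$

By (8) and (10), $\operatorname{Var}f\le CK^{-1}\sum_I\tau_i^2=o(NL)$.

Update $k$ leaves $\sum_I\chi_{y_i,k}(z_i)$ unchanged. Lemma 7 and (10) therefore give

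$$
\sum_kr_k\|Q_kf\|^2\le\frac{R+\varepsilon}K\sum_I\tau_i+C\Big(\frac1K\sum_I\sqrt{\tau_i}\Big)^2+o(1).
$$

The squared term is $O_P(1)$. Now $h_k/r_k=f-\pi(f\mid\psi,z_{-B_k})$ is an orthogonal projection of $Q_kf$. Hence, by (9),

$$
\sum_k\frac{\|h_k-r_kQ_kf\|^2}{r_k}=\sum_kr_k\|Q_kf\|^2-\sum_k\frac{\|h_k\|^2}{r_k}\le(C\varepsilon+o(1))L .
$$

*Condition (ii).* The function $(1-T_k)\chi_{y_i}$ is bounded by $C\tau_i$ and has second moment at most $C\tau_i$. Conditional independence of the groups gives

$$\pi(h_k^4)\le CL^2+CK^{-2}\sum_I\tau_i^3=o(NL^2).$$

*Condition (iii).* By Lemma 1 and condition (ii), we may replace $h_k^2$ in time averages by its conditional mean given $(\psi,z_{-B_k})$. This turns $\sum_kh_k^2/r_k$ into $K^{-1}\sum_IJ_i(z_i)$, where

$$J_i=\sum_kr_kT_k\big(\{(1-T_k)\chi_{y_i}\}^2\big).$$

We have $0\le J_i\le C\tau_i^2$, and the one-group mean of $J_i$ is $D_{y_i}(\chi_{y_i})\le C\tau_i$. By (14), the centered $J_i$ has squared $(\infty)$-norm at most $C\tau_i^3$. By Lemma 5(a), the time average of the centered sum has second moment at most

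$$CN^{-1}K^{-2}\sum_I\tau_i^3=o(L^2).$$

The means contribute $(c_0R+O(\varepsilon)+o(1))L$, by (8) and (9). Together with the bound on $\|F\|^2$, this gives (iii) with limit $\sigma_0^2=2c_0R$.

Lemma 2 now yields the central limit theorem and the variance. Its batch means conclusion also applies, because

$$\log(n\wedge K)\le\log(n/m)+\log(m\wedge K)=o\{(n/m)\log(m\wedge K)\}.$$

Slutsky's theorem gives (7). □

### 2.3 Normal errors with known precisions

The second model of Johnson and Jones (2015), taken from Doss and Hobert (2010), is (1) with known $\gamma_i$ and three blocks. We regard $(Y_i,\gamma_i)$ as the observation for group $i$.

**Theorem 4.** *Suppose the pairs $(Y_i,\gamma_i)$ are iid, the $\gamma_i$ lie in a compact subset of $(0,\infty)$, and (A1) holds, as it does for data from the model. Then the conclusions of Theorem 1(a) hold for every $a_2>0$.*

*Proof.* Appendix C verifies (A2) and shows that $\|\varphi_j\|_y$ is uniformly bounded. It remains to bound the one-group gap uniformly.

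The density of $\theta$ is proportional to $e^{-\gamma(\theta-y)^2/2}$ times a function whose logarithm is uniformly Lipschitz. On each side of $y$, it is therefore uniformly comparable to $e^{-|\theta-y|}$ times a nonincreasing function of $|\theta-y|$. The Fisher information about $\theta$ in the law of $\lambda$ given $\theta$ is bounded. So (17) holds with $\varrho=1$. Combining it with (18) gives $\operatorname{Var}_y(\chi)\le CD_y(\chi)$. This proves (A3) and (3). □

## 3 Discussion

The failure in Theorem 3 has a simple source. An outlier $y$ can be explained by a large error or by a large random effect, and the sampler changes explanation on a time scale of order $|y|^\nu$. When the tails match, both explanations keep substantial probability. A fraction of order $1/t$ of the groups then remembers its explanation for $t$ iterations, and these groups all influence $\lambda_\theta$. Each doubling of the time scale adds about the same amount to the variance, so batches of length $\sqrt n$ see half of it.

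Conflicts between heavy tails go back to Dawid (1973). Papaspiliopoulos and Roberts (2008) studied their effect on Gibbs samplers. The creation of long memory by aggregating short-memory components is Granger's (1980) idea.

Two remedies follow from the theorems. Taking one number of degrees of freedom to be at least twice the other removes the moment condition. In the setting of Theorem 3, long batches such as $m\approx n/\log n$ restore nominal coverage.

Formula (4) can also guide the choice of selection probabilities. Suppose $\psi$ is scalar and the two blocks are $\psi$ and $z$. Let $H_{\rm mis}=E_0\operatorname{Var}_Y(s)$ be the missing information. Then

$$\sigma^2=\alpha^2\{2(H+H_{\rm mis})/r_1+2H_{\rm mis}/r_2-H\}.$$

When $H_{\rm mis}>0$, the optimal $r_2/r_1$ is the square root of the fraction of missing information.

We have not treated cold starts or quantiles, and we give no rate for (7). In the general model, the hypotheses of the two parts of Theorem 1 are not exact complements, although they are for $g=\lambda_\theta$ in model (1).

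## A Martingale Approximation

Let $I_t$ be the block updated between $X_{t-1}$ and $X_t$. The upper bounds below use forward and backward martingales, in the spirit of Kipnis and Varadhan (1986) and Lyons and Zheng (1988). The lower bound is a finite-sample version of the information bound of Greenwood et al. (1998).

**Lemma 1.** *Let $f,h_1,\dots,h_d\in L^2(\pi)$ with $P_kh_k=0$, and put $F=\sum_kh_k$. Then*
$$\xi_t=r_{I_t}^{-1}\{h_{I_t}(X_t)-h_{I_t}(X_{t-1})\}+F(X_{t-1})$$
*are martingale differences. Their conditional variance is $\sum_k(P_kh_k^2+h_k^2)/r_k-F^2$, evaluated at $X_{t-1}$. Moreover,*
$$
\Big\|S_N(F)-\sum_{t=1}^N\xi_t\Big\|\le2\sqrt{\operatorname{Var}f}+2\Big(N\sum_k\frac{\|h_k-r_kQ_kf\|^2}{r_k}\Big)^{1/2},
$$
$$
\|S_N(F)\|^2\le12N\sum_k\frac{\|h_k\|^2}{r_k},\qquad
\|S_N(G)\|^2\ge\frac{N^2\operatorname{Cov}(G,f)^2}{\operatorname{Var}f+N\sum_kr_k\|Q_kf\|^2}.
$$

*Proof.* The conditional moments follow by conditioning first on $I_t$.

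Put $\epsilon_k=h_k/r_k-Q_kf$, so that $P_k\epsilon_k=0$. Step $t$ does not change $P_{I_t}f$. Hence

$$
\sum_t\xi_t-S_N(F)=f(X_N)-f(X_0)+\sum_t\epsilon_{I_t}(X_t)-\sum_t\epsilon_{I_t}(X_{t-1}).
$$

The last two sums consist of forward and backward martingale differences. This gives the first bound, and taking $f=0$ gives the second.

For the third, center $f$ and let $Z=f(X_0)+\sum_{t=1}^NQ_{I_t}f(X_t)$. The denominator in the bound is $\|Z\|^2$. For each $l\le N$,

$$Z=f(X_l)+\sum_{t\le l}Q_{I_t}f(X_{t-1})+\sum_{t>l}Q_{I_t}f(X_t),$$

so $E(Z\mid X_l)=f(X_l)$. Thus $E\{ZS_N(G)\}=N\operatorname{Cov}(G,f)$, and Cauchy–Schwarz finishes the proof. □

**Lemma 2.** *Let $N\to\infty$, and let $f,h_k,F$ be as in Lemma 1, all depending on $K$. Suppose*

*(i) $\|S_N(G-F)\|^2=o(N)$, $\operatorname{Var}f=o(N)$ and $\|h_k-r_kQ_kf\|\to0$;*

*(ii) $\pi(h_k^4)=o(N)$;*

*(iii) $N^{-1}S_N(2\sum_kh_k^2/r_k-F^2)\to\sigma^2$ in $L^1$.*

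*Then $\|S_N(G)\|^2/N\to\sigma^2$, and $S_N(G)/\sqrt N\xrightarrow{d}\mathrm N(0,\sigma^2)$ from any warm start. If $N=m$, $n/m\to\infty$ and $\|S_n(G)\|^2=o(n^2/m)$, the batch means estimator computed from $G$ tends to $\sigma^2$ in $L^1$.*

By a diagonal argument, it suffices to verify the hypotheses for each $\varepsilon>0$ with limiting errors that vanish as $\varepsilon\to0$.

*Proof.* The conditional variance in Lemma 1 differs from the function in (iii) by $\sum_kQ_k(h_k^2)/r_k$. The time average of this difference vanishes, by Lemma 1 and (ii). Also $N^{-2}\sum_tE\xi_t^4\to0$.

A martingale array whose conditional variances sum to a constant in the limit, and whose fourth moments sum to $o(1)$, is asymptotically normal (Hall and Heyde, 1980, section 3.2). By (i) and Lemma 1, the limit carries over to $Z=S_N(G)/\sqrt N$. A warm start preserves the martingale property and multiplies all error bounds by at most a constant.

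The same approximation shows that $E(Z^2\mid X_0)\to\sigma^2$ in $L^1$. Together with the normal limit, this makes $Z^2$ uniformly integrable.

Let $Z_1,\dots,Z_a$ be the normalized batch sums, where $a=n/m$. Subtract from each $Z_l^2$ its conditional mean given the first state of its batch. This gives uniformly integrable martingale differences, so $a^{-1}\sum_lZ_l^2\to\sigma^2$ in $L^1$. The estimator equals $\{\sum_lZ_l^2-S_n(G)^2/n\}/(a-1)$, and the result follows. □

## B Posterior Calculations for the Proof of Theorem 1

By (A1), (A2) and $\int g^2w<\infty$, almost surely $\int_{U^c}(1+g^2)\,d\pi\le e^{-cK}$ for some $c>0$ and all large $K$. A Gibbs update for the restricted posterior is the original update conditioned on $\psi\in U$. The two chains can therefore be coupled until the original leaves $U$. From a warm start, this happens within $n$ steps with probability $O(ne^{-cK})$. The two versions of $S_n(G)$ differ in squared norm by $O(n^3Ke^{-cK})$. This justifies the restriction when $\log n=o(K)$.

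The restricted density of $u$ is proportional to $e^{-V(u)}$ on a box. By the uniform law of large numbers, $\hat\psi\to\psi^*$ and the eigenvalues of $\nabla^2V$ stay between two positive constants. Also $\nabla V(0)=0$ and $\nabla^2V\to H$ locally uniformly. Hence $u$ has uniformly Gaussian tails, converges to $\mathrm N(0,H^{-1})$ with all moments, and

$$G=(H\alpha)\cdot u+o(1).$$

Let $F_i(z)$ be bounded and free of $\psi$, and put $f=K^{-1/2}\sum_iF_i(z_i)$. Conditional independence and (A2) give

$$
\operatorname{Var}(f\mid\psi)=\frac1K\sum_i\operatorname{Var}_{y_i}(F_i),\qquad \nabla_u\,\pi(f\mid\psi)=\frac1K\sum_i\operatorname{Cov}_{y_i}(F_i,s). \tag{10}
$$

Since $\|u\|$ is bounded, a bound on this gradient also bounds the standard deviation of $\pi(f\mid\psi)$.

Call $F(z;\psi,y)$ **regular** if $E_0\sup_U\|F\|_Y^2<\infty$ and, for each $y$, the map $\psi\mapsto F\sqrt{\rho_{\psi,y}}$ is continuous into $L^2(dz)$.

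**Lemma 3.** *(a) For regular $F$, the function $[F]$ is orthogonal to all functions of $\psi$, and $\|[F]\|^2\to E_0\operatorname{Var}_{\psi^*,Y}(F)$. Bounded functions of $(z,y)$ and the $\varphi_j$ are regular. Under (3), so are the $(1-T_k)\chi_{e_j}$.*

*(b) For bounded $F(z,y)$, put $M(F)=E_0\operatorname{Cov}_{\psi^*,Y}(F,s)$. Up to an additive constant,*
$$K^{-1/2}\sum_iF(z_i,y_i)=M(F)\cdot u+[F]+o(1).$$

*Proof.* Orthogonality holds because $\pi([F]\mid\psi)=0$. For the limit, apply the law of large numbers to the oscillation of $\operatorname{Var}_{\psi,y}(F)$ over small balls about $\psi^*$, and use posterior concentration. The same argument, applied to the gradient in (10), proves (b).

For regularity, identify $L^2(\rho_{\psi,y})$ with $L^2(dz)$ through multiplication by $\sqrt{\rho_{\psi,y}}$. On each fiber, $T_k$ becomes projection onto the square root of a conditional density. By (A2) and dominated convergence, these projections are strongly continuous in $\psi$. The function $s\sqrt{\rho_{\psi,y}}$ is continuous in $L^2$, by pointwise continuity and the fourth moment bound. Finally, $\chi_{e_j}=\sum_tT^t\varphi_j$ converges uniformly on $U$ by (A3), and $r_k\|(1-T_k)\chi_{e_j}\|_y^2\le\Gamma(e_j,\psi,y)$. □

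**Lemma 4.** *Every centered $e(\psi)\in L^2(\pi)$ can be written as $\sum_kG_k+[v\cdot\varphi]$, with $P_kG_k=0$ and $\|v\|+\sum_k\|G_k\|\le C\|e\|$. For $e=G$, the decomposition can be chosen to satisfy (5) and $\|v-\alpha\|\to0$.*

*Proof.* Let $\partial_j^*=-\partial_j+\partial_jV$, with derivatives in $u$. Let $h$ be a weak solution of $\sum_j\partial_j^*\partial_jh=e$ on the box, with Neumann boundary conditions. Its Laplacian is square integrable, so its cosine series converges in the Sobolev space $W^{2,2}$.

For cosine polynomials, two integrations by parts produce no boundary terms. They give Bochner's identity (see Bakry et al., 2014), which extends to $h$:

$$
\langle\partial_j^*\partial_jh,\partial_l^*\partial_lh\rangle=\|\partial_j\partial_lh\|^2+\langle\partial_jh,(\partial_j\partial_lV)\,\partial_lh\rangle .
$$

Summing over $j,l$ shows that $\|\nabla^2h\|+\|\nabla h\|\le C\|e\|$. Taking $j=l$ then shows that $v=\nabla h$ satisfies

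$$e=\sum_j\partial_j^*v_j,\qquad \|v\|+\sum_j\|\partial_j^*v_j\|\le C\|e\|. \tag{11}$$

Each $v_j$ vanishes on the two faces normal to coordinate $j$.

Define

$$G_k=\sum_{j\in A_k}(\partial_j^*v_j-v_j[\varphi_j]).$$

Let $\pi_k$ be the marginal density of $u$ and all the $z_{i,-B_k}$. For $j\in A_k$ we have $\partial_j\log\pi_k=-\partial_jV+[\varphi_j]$. The $j$th summand of $G_k$ is therefore $-\partial_j(v_j\pi_k)/\pi_k$. Integrating over $u_j$ gives $P_kG_k=0$. The norm bound follows because $\pi([\varphi_j]^2\mid\psi)$ is uniformly bounded.

For $e=G$, let $v^0$ be $\alpha$ times a fixed smooth function of $\psi$ that equals one near $\psi^*$ and vanishes near $\partial U$. Then $\partial_j^*v_j^0=\alpha_j(Hu)_j+o(1)$. Thus $G-\sum_j\partial_j^*v_j^0$ is centered and $o(1)$. Apply (11) to this remainder and add the resulting field to $v^0$. □

For a centered one-group function $F$ and $1\le N\le\infty$, define

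$$
\|F\|_{(N),y}^2=\langle F,(N^{-1}+1-T)^{-1}F\rangle_y=\sup_\chi\frac{\langle F,\chi\rangle_y^2}{D_y(\chi)+\|\chi\|_y^2/N}.
$$

This norm is nondecreasing in $N$, and $\Gamma=\|\alpha\cdot\varphi\|_{(\infty),y}^2$.

**Lemma 5.** *(a) For centered $F(z;\psi,y)$,*
$$\|S_N([F])\|^2\le CN\,\pi\Big(K^{-1}\sum_i\|F\|_{(N),y_i}^2\Big).$$

*(b) For centered $e(\psi)$,*
$$\|S_N(e)\|^2\le CN\|e\|^2\Big(1+K^{-1}\sum_{i,j}\sup_U\|\varphi_j\|_{(N),y_i}^2\Big).$$

*(c) Under (3), if $F\in L^2(\pi)$ involves only $\psi$ and groups with $\operatorname{gap}(y_i)\ge\varepsilon$, then $\operatorname{Var}S_N(F)\le C_\varepsilon N\|F\|^2$.*

*Proof.* With $\chi=(N^{-1}+1-T)^{-1}F$, we have $[F]=\sum_kr_k[(1-T_k)\chi]+[\chi]/N$. Use Lemma 1 on the sum and the triangle inequality on the last term. This proves (a). Part (b) follows from (a) and Lemmas 1 and 4.

For (c), part (b) handles $\pi(F\mid\psi)$. Given $\psi$, let $\bar T_k$ be the tensor product of $T_k$ over the groups involved. It preserves the Hoeffding decomposition. On a component involving group $i$, the projection $\bar T_k$ is dominated by $T_k$ acting on that group alone. Thus $\sum_kr_k\bar T_k$ has gap at least $\varepsilon$.

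We can therefore write $F-\pi(F\mid\psi)=\sum_kr_k(1-\bar T_k)F'$, with $\|F'\|\le\|F\|/\varepsilon$. Lemma 1 applies. □

## C One-Group Estimates for the Proofs of Theorems 2–4

Write $\langle x\rangle=1+|x|$. Constants are uniform over $\psi\in U$, and we drop the subscript $y$ from norms and from $D_y$.

**Assumption (A2).** We have $b_2+\lambda_\theta(\theta-\mu)^2/2\asymp\langle\theta\rangle^2$ and $|s|\le C(1+\lambda\langle\theta\rangle^2)$. Given $\theta$, the variable $\lambda\langle\theta\rangle^2$ is comparable to a $\mathrm{Gamma}(a_2+1/2,1)$ variable. This proves (A2) in both one-way models and bounds all moments of $s$ uniformly in $y$.

**Assumption (A1).** Suppose the data come from either model. The $\psi$-derivatives of the Student log density are bounded, locally uniformly in $\psi$. Hence so are those of $\ell$. The location and scale derivatives of the marginal density are nonzero, and are respectively odd and even about $\mu$. The Fisher information is therefore positive definite, which gives the local conditions for small $U$.

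Compactify $(\mu,\lambda_\theta^{-1/2})\in\mathbb R\times[0,\infty)$ by one point. The marginal density is bounded and continuous in this parameter, and it vanishes at infinity. It identifies the parameter, because the error characteristic function has no zeros. Also $E_0|\ell(\psi^*,Y)|<\infty$.

As in Wald (1949), finitely many neighborhoods cover the closure of $U^c$, on each of which $E_0\sup\{\ell(\psi,Y)-\ell(\psi^*,Y)\}<0$. This gives the separation condition. These strict inequalities, and the positivity of the Hessian, survive a small contamination with a finite logarithmic moment. Then (A1) holds at the new maximizer of $E_0\ell$.

**Student errors.** Let $W$ be the event that $\theta$ is closer to $y$ than to $0$. Put

$$\varpi=\rho(W)\rho(W^c),\qquad \Delta(\chi)=\rho(\chi\mid W)-\rho(\chi\mid W^c).$$

**Lemma 6.** *The gap is bounded below on bounded sets of $y$. For large $|y|$, we have $\varpi\asymp|y|^{\nu-\nu'}$, and for every $\chi\in L^2(\rho)$ and fixed $\alpha$,*

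$$\|\chi-\rho(\chi\mid1_W)\|^2\le CD(\chi),\qquad \Delta(\chi)^2\le C|y|^{\nu'}D(\chi), \tag{12}$$

$$\langle\alpha\cdot\varphi,\chi\rangle=-\varpi\{\alpha_2a_2/\lambda_\theta+o(1)\}\Delta(\chi)+O\big(D(\chi)^{1/2}\big). \tag{13}$$

*The function $\chi=1\{\gamma>\lambda\}$ has $\Delta(\chi)\to1$ and $D(\chi)\le C|y|^{-\nu'}$. Consequently (A3) holds, and for large $|y|$ and centered $F$,*

$$\|F\|_{(\infty)}^2\le C\|F\|^2+C|y|^{\nu'}\langle F,1_W\rangle^2, \tag{14}$$

$$\|\varphi_j\|_{(N)}^2\le C+C|y|^{\eta-\nu}(|y|^\nu\wedge N), \tag{15}$$

$$\Gamma(\alpha,\psi,y)\asymp|y|^\eta\quad\text{if }\eta>0\text{ and }\alpha_2\ne0. \tag{16}$$

*Proof.* It suffices to treat bounded $\chi$ and positive $y$. Given $\theta$, the variables $\lambda$ and $\gamma$ are independent gammas. Their Fisher information about $\theta$ is at most $C/\varrho^2$, where $\varrho=\langle\theta\rangle\wedge\langle y-\theta\rangle$.

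Put $\bar\chi(\theta)=\rho(T_1\chi\mid\theta)=T_3T_4T_1\chi$. Both $\chi$ and $T_1\chi$ are within $CD(\chi)^{1/2}$ of $\bar\chi$. Since $T_1\chi$ depends only on $(\lambda,\gamma)$, the Cramér–Rao inequality gives $\varrho^2(\bar\chi')^2\le C\operatorname{Var}(T_1\chi\mid\theta)$. Hence

$$\|\chi-\bar\chi\|^2+\|\varrho\bar\chi'\|^2\le CD(\chi). \tag{17}$$

We also use Hardy's inequality. If $h(0)=0$, $c>0$ and $\omega\ge0$ is nonincreasing, then

$$\int_0^\infty h^2e^{-ct}\omega\,dt\le\frac4{c^2}\int_0^\infty(h')^2e^{-ct}\omega\,dt. \tag{18}$$

For $\omega=1_{[0,x]}$ this follows by integration by parts and Cauchy–Schwarz. The general case follows by mixing over $x$.

For large $y$, the density of $\theta$ satisfies

$$\rho(\theta)\asymp y^{\nu+1}\langle\theta\rangle^{-2a_2-1}\langle y-\theta\rangle^{-2a_3-1}.$$

This gives the order of $\varpi$. Apply (18) with $t=\log\langle\theta\rangle$ on each side of $0$ within $W^c$. Apply it with $t=\log\langle y-\theta\rangle$ on each side of $y$ within $W$. With (17), this yields

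$$\|\chi-\bar\chi(0)1_{W^c}-\bar\chi(y)1_W\|^2\le CD(\chi).$$

By Cauchy–Schwarz and (17),

$$|\bar\chi(y)-\bar\chi(0)|^2\le CD(\chi)\int_0^y\frac{d\theta}{\varrho^2\rho(\theta)}\le Cy^{\nu'}D(\chi).$$

Since $1/\varpi\le Cy^{\nu'}$, these two bounds prove (12). For bounded $y$, applying (18) on the two half-lines from $0$ gives the gap directly.

The function $\rho(s\mid\theta)$ is the bounded Student score. Given $W^c$, the law of $\theta$ converges in total variation to the Student random effects law, by dominated convergence. Under that law the score has mean zero. On $W$, the score tends to $(0,-a_2/\lambda_\theta)$. Thus

$$\operatorname{Cov}(\alpha\cdot s,1_W)=-\varpi\{\alpha_2a_2/\lambda_\theta+o(1)\}.$$

The difference between $\operatorname{Cov}(\alpha\cdot s,\chi)$ and $\langle\alpha\cdot\varphi,\chi\rangle$ is $\alpha_1\langle s_1,(1-T_1)\chi\rangle$. So (13) follows from (12).

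On $W^c$ we have $\rho(\gamma>\lambda\mid\theta)\le C(\langle\theta\rangle/\langle y-\theta\rangle)^{2a_2+1}$. The corresponding bound for $\lambda>\gamma$ holds on $W$. Integrating shows that $\chi=1\{\gamma>\lambda\}$ differs from $1_W$ with probability $O(y^{-\nu'})=o(\varpi)$. Now $T_1$ and $T_2$ fix $\chi$, while $T_3$ and $T_4$ fix $1_W$. This proves both claims about $\chi$.

Finally, (14)–(16) follow from the variational formula for $\|\cdot\|_{(N)}$. The upper bounds use (12), (13) and $\varpi\Delta(\chi)^2\le\|\chi\|^2$. The lower bound uses $\chi=1\{\gamma>\lambda\}$. □

**Lemma 7.** *Suppose $a_2=a_3$ and $\alpha_2\ne0$. There is $R\in(0,\infty)$ with the following property. For each $\varepsilon>0$ there are a ball $U_\varepsilon$ about $\psi^*$, a number $y_\varepsilon$, and functions $\chi_y(z)$ and $\chi_{y,k}(z_{-B_k})$. These functions are free of $\psi$ and bounded by $C|y|^\nu$. For $\psi\in U_\varepsilon$ and $|y|\ge y_\varepsilon$,*
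$$
\begin{gathered}
\Gamma(\alpha,\psi,y)\le(R+\varepsilon)|y|^\nu,\qquad \langle\alpha\cdot\varphi,\chi_y\rangle\ge(R-\varepsilon)|y|^\nu,\\
\sum_kr_k\|\chi_y-\chi_{y,k}\|^2\le(R+\varepsilon)|y|^\nu .
\end{gathered}
$$

*Proof.* Translate so that $\mu^*=0$, and take $y>0$ by symmetry. Put

$$\mathcal R(\psi,y)=y^{-\nu}\sup_\chi\Delta(\chi)^2/D(\chi).$$

By Lemma 6, this stays between two positive constants for large $y$.

We first show that $\mathcal R(\psi^*,y)$ converges. Change variables to $(\theta/y,\lambda y^2,\gamma y^2)$, keeping the same names. The density becomes proportional to

$$
(\lambda\gamma)^{(\nu-1)/2}\exp\Big\{-\lambda\Big(\frac{b_2}{y^2}+\frac{\lambda_\theta^*\theta^2}2\Big)-\gamma\Big(\frac{b_3}{y^2}+\frac{(1-\theta)^2}2\Big)\Big\}.
$$

This function increases with $y$. Its integral $\mathcal Z_y$ is asymptotic to a positive multiple of $y^\nu$, by dominated convergence on $W$ and $W^c$ in the original variables. Each $\|(1-T_k)\chi\|^2$ is a minimum over functions of $z_{-B_k}$. Hence $\mathcal Z_yD(\chi)$ is nondecreasing in $y$ for every fixed bounded $\chi$ of the new variables.

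For $0<\delta<1/4$, let $\Delta_\delta(\chi)$ be the difference of the Lebesgue averages of $\chi$ over

$$
[1-2\delta,1-\delta]\times[1,2]\times[\delta^{-2},2\delta^{-2}]\quad\text{and}\quad[\delta,2\delta]\times[\delta^{-2},2\delta^{-2}]\times[1,2].
$$

For $y\ge1/\delta$, the uniform law on either box has density at most $C(\delta y)^\nu$ relative to $\rho$. By (12),

$$|\Delta(\chi)-\Delta_\delta(\chi)|^2\le C(\delta y)^\nu D(\chi).$$

Replacing $\Delta$ by $\Delta_\delta$ therefore changes $\sqrt{\mathcal R}$ by $O(\delta^{\nu/2})$. The modified quantity converges as $y\to\infty$, because $\sup_\chi\Delta_\delta(\chi)^2/\{\mathcal Z_yD(\chi)\}$ is nonincreasing. Letting $\delta\to0$ shows that $\mathcal R(\psi^*,y)\to R_0\in(0,\infty)$.

Next return to the original variables and fix $\kappa>1$. For $\psi$ near $\psi^*$, the rate $b_2+\lambda_\theta(\theta-\mu)^2/2$ is within a factor $\kappa$ of its value at $\psi^*$, for all $\theta$. The image of $\rho_{\psi,y}$ under $\lambda\mapsto\lambda/\kappa$ is then at most $\kappa^{\nu+1}\rho_{\psi^*,y}$. Writing $\chi^\kappa(\theta,\lambda,\gamma)=\chi(\theta,\lambda/\kappa,\gamma)$, we obtain

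$$
\begin{gathered}
D_\psi(\chi^\kappa)\le\sum_kr_k\|\chi^\kappa-(T_k^*\chi)^\kappa\|_\psi^2\le\kappa^{\nu+1}D_{\psi^*}(\chi),\\
\Delta_\psi(\chi^\kappa)=\Delta_{\psi^*}(\chi)+O\big(D_{\psi^*}(\chi)^{1/2}\big).
\end{gathered}\tag{19}
$$

The second line uses (12) and the fact that $\varpi$ is bounded below. The roles of $\psi$ and $\psi^*$ can be exchanged. Hence $\mathcal R(\psi,y)\to R_0$ as $\psi\to\psi^*$ and $y\to\infty$.

In the same limit, $-\varpi\alpha_2a_2/\lambda_\theta$ tends to some $c_*\neq0$. By (13), $\Gamma/y^\nu\to R:=c_*^2R_0$.

Finally, choose $\chi$ at $\psi^*$ with conditional means $0$ on $W^c$ and $1$ on $W$, and with $D(\chi)\le(1+o(1))/(R_0y^\nu)$. Truncate it to $[0,1]$. This does not increase $D(\chi)$, and by (12) it changes $\Delta(\chi)$ by $o(1)$. Set

$$\chi_y=c_*R_0y^\nu\chi^\kappa,\qquad \chi_{y,k}=c_*R_0y^\nu(T_k^*\chi)^\kappa .$$

For $\kappa$ close enough to one, (13) and (19) give the required inequalities. □
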